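# Learning Probabilistic Context-Free Graph Languages without Parsing

Claude

*Autonomous unpublished manuscript*

**Keywords:** hyperedge replacement, node replacement, learning from positive data, logarithmic loss

## Abstract

We show that probabilistic context-free graph languages of any fixed width can be learned from unannotated graphs in polynomial time, to within ε bits per node of the best grammar. The result covers both hyperedge replacement and node replacement. Degree, connectivity and ambiguity are unrestricted, so it includes languages for which parsing is NP-complete.

We first learn unions of sets by a pricing argument that avoids searching for a cover. A structure theorem then transfers this result to graphs. Under standard hardness assumptions, neither the bound on width nor the loss of ε bits per node can be removed.

## 1. Introduction

Costa Florêncio (2009) asked for a theoretically sound way of learning from graphs. He showed that hyperedge-replacement (HR) grammars are identifiable in the limit if every rule contains a terminal and every terminal occurs a bounded number of times. This bounds the number of rules by a constant, and gives no bound on time or data.

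This paper gives one efficient learner for all context-free graph grammars of bounded width. It reads an arbitrary sequence of graphs and commits to a probability distribution before seeing each one. Its total logarithmic loss exceeds that of the best grammar, chosen in hindsight, by at most ε bits per node plus a polynomial that does not depend on the length of the sequence (Theorem 2). It uses no derivations, queries or negative examples.

The result has three limitations. It concerns prediction rather than identification in the limit, which is impossible for these classes. The hypotheses are efficiently computable distributions rather than grammars. Finally, the polynomials are far too large for practical use.

### 1.1. Graph Grammars

Jeltsch and Kreowski (1991) construct HR grammars consistent with a sample. Kukluk et al. (2008) and Aguiñaga et al. (2019) give practical methods, without guarantees relative to the best grammar. Costa Florêncio (2008) proves identifiability for restricted node-replacement grammars. Shoudai et al. (2026) obtain identification with polynomial update time, assuming bounded degree, a finite context property and membership queries.

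Their degree bound allows the learner to list all connected parts of a graph that have a small boundary. Without it, there can be superpolynomially many such parts even of logarithmic size, and membership is NP-complete for some fixed grammars (Lange & Welzl, 1987). Our learner must therefore compete with grammars whose likelihood it could not approximate even if they were given to it. We know of no earlier guarantee of this kind for graph grammars.

The closest guarantees in the literature concern ordered data. Sharan et al. (2018) predict hidden Markov models to within ε per symbol using windows of logarithmic length. Munro et al. (2021) compress several families of ordered-tree sources by cutting trees into pieces of logarithmic size. We borrow this choice of scale. We also use multiplicative weights (Littlestone & Warmuth, 1994), communication through shared samples (Harsha et al., 2010), and the flip functions of Grohe and Neuen (2019). The new ingredients are the pricing argument of Section 3.1 and the atoms of Section 4.1.

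## 2. Grammars and Languages

Graphs are finite, simple and undirected, with node labels from a fixed finite alphabet $T$. They are taken up to isomorphism, and data graphs are nonempty. We write $|G|$ for the number of nodes and $e(u,v)\in\{0,1\}$ for adjacency. Logarithms are binary.

During a derivation, each node also carries one of $w$ *ports*. A *term of width $w$* is built from the empty graph and single nodes by operations $H_1\otimes H_2$. Each operation is specified by a relation $E$ on ports and two maps $g_1,g_2$ on ports. It forms the disjoint union, joins $u\in H_1$ to $v\in H_2$ if their ports are related by $E$, and renames the ports of $H_i$ by $g_i$.

A *probabilistic grammar* $P$ of width $w$ has finitely many rules $A\to t$, where $t$ is such a term and may have nonterminals as arguments. The rules for each $A$ have probabilities that sum to one. $P(G)$ is the total probability of the finite derivations from the start symbol that yield $G$, ignoring ports. The *size* of $P$ is $w$ plus the number of symbols in its rules.

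These are vertex-replacement grammars, written with a variant of the operations of Wanke (1994); see Courcelle and Engelfriet (2012). The two formalisms studied by Costa Florêncio translate into them rule by rule, preserving probabilities and, up to a constant factor, size.

*HR grammars.* Encode a hypergraph by a graph with one node for each node, hyperedge and numbered tentacle. Each tentacle is adjacent to its hyperedge and its target. Suppose that right-hand sides have at most $w$ nodes, external nodes are distinct, and the start symbol has no tentacles. Represent the yield of a nonterminal without its external nodes. A tentacle pointing to the $j$th external node gets port $j$, and everything else gets a dead port. A rule takes the union of the graphs of its hyperedges, with ports renamed to the nodes of the right-hand side. It then adds each internal node, joins it to its port, and renames that port to the dead one. The width is $w+1$.

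*Boundary NLC grammars.* The port of a node records the labels of those outside neighbours to which it would be connected. While a rule is assembled, the port also records the node of the right-hand side from which it descends. Right-hand sides with at most $w$ nodes give width $w2^{|T|}$.

Except in Definition 1, constants in $O(\cdot)$ depend only on $w$ and $T$.

### 2.1. Derivations

**Lemma 1.** *For every grammar $P$ of size at most $N$ there is a grammar $P'$ of the same width, with at most $N$ nonterminals, such that $P'(G)\ge P(G)$ for all nonempty $G$. Every right-hand side of $P'$ is a single node or has the form $A'\otimes A''$.*

*Proof.* Name all subterms by nonterminals. Condition the derivation from each nonterminal on being finite with a nonempty yield, omitting nonterminals for which this is impossible. Descend to the first position that is a single node or has two nonempty arguments. The steps above it only rename ports, so they can be absorbed into that node or operation. This defines a random rule of the required form. Given the rule, the two subderivations are independent and have the conditioned laws. Thus $P'$ is $P$ conditioned on a finite, nonempty yield. □

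We assume this form from now on. A derivation of $G$ is then a binary tree, labelled with rules, whose leaves are the nodes of $G$. A *fragment* is a connected set of positions in a tree. Its *holes* are the children of its positions that lie outside it.

**Lemma 2.** *Let $a\ge2$. A tree with $\nu$ positions, each with at most two children, can be cut into at most $1+4\nu/a$ fragments, each with at most $a$ positions and at most two holes.*

*Proof.* Repeatedly mark a lowest position whose remaining subtree has at least $a/2$ positions, and remove that subtree. It has at most $a$ positions, and at most $2\nu/a$ marks are made. Also mark all least common ancestors of marked positions, which at most doubles their number, and mark the root. Assign each position to its nearest marked ancestor. The subtree of each child of a marked position contains at most one topmost mark. □

For a set $X$ of nodes, the *classes* of $X$ are the maximal sets of nodes of $X$ with the same neighbours outside $X$. If $X$ has $r$ classes, its complement has at most $2^r$.

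Let $F$ be the set of nodes of $G$ in a fragment with at most four holes. The *profile* $\xi(v)$ of $v\in F$ consists of its port at the top of the fragment and, for each hole, the set of ports of that hole to which $v$ is joined. There are $O(1)$ profiles. Nodes with equal profiles have the same neighbours outside $F$. The fragment alone determines $G[F]$ and $\xi$.

A graph has *rank-width* at most $w$ if its nodes are the leaves of a binary tree in which every subtree's leaf set has an adjacency matrix to its complement of rank at most $w$ over $\mathbb F_2$. Graphs generated in width $w$ have this property, and so do their induced subgraphs.

**Theorem 1.** *Fix $w$. In polynomial time one can decide whether a graph has rank-width at most $w$, and if so find such a tree (Hliněný & Oum, 2008). Graphs of rank-width at most $w$ have canonical forms computable in polynomial time (Grohe & Neuen, 2019).*

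Node labels can be handled by attaching pendant leaves. Using classes as ports turns the tree into a term of width $2^w$. Writing out this term gives a self-delimiting *plain description* of at most $\beta|G|$ bits, for an integer $\beta=O(1)$.

## 3. Learnability

A *hypothesis* $Q$ is a nonnegative function on isomorphism classes of graphs, with total mass at most one, given by a circuit that evaluates it.

**Definition 1.** A class of grammars is *learnable to accuracy $\varepsilon$ with exponent $c$* if there is a randomized algorithm with the following property. Given $N$ and graphs $G_1,\dots,G_{i-1}$, it outputs a hypothesis $Q_i$ in time polynomial in $N$ and $i$. For every sequence $G_1,\dots,G_m$ of graphs with at most $N$ nodes, and every $P$ in the class of size at most $N$,

$$\mathbb E\sum_{i=1}^m\log\frac1{Q_i(G_i)}\;\le\;\sum_{i=1}^m\log\frac1{P(G_i)}+\varepsilon\sum_{i=1}^m|G_i|+O(N^c).$$

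The expectation is over the learner's coins. The polynomial and the last constant may depend on the class and on $\varepsilon$.

### 3.1. Prices

Fix an integer $k\ge2$. By increasing $N$, we may assume that $N=2^L$ is sufficiently large in terms of $k$, $w$ and $T$. Put

$$h=kL,\qquad \ell=k^3L,\qquad b=k^5,\qquad p=2\beta k\ell,\qquad z=2^{3\beta\ell/k}.$$

We first treat a problem about sets. Its objects are *names* $x$, each with an integer size $\|x\|\ge b$. Sizes and prices extend to sets by summation. There is a set $\Pi$ of $N^{O(k^4)}$ *phrases*. Each phrase $\sigma$ denotes a set $[\sigma]$ of names with $\|[\sigma]\|\le\ell$. We wish to transmit a set $W$ of names.

**Definition 2.** A *price function* for $W$ assigns integers $0\le\pi(x)\le2\beta k\|x\|$ to names, with $\pi(x)=0$ outside $W$. For a distribution $\theta$ on $\Pi$, put

$$Z_\theta(\pi)=\sum_{\sigma}\theta(\sigma)\,2^{\pi([\sigma])}.$$

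Note that $\pi([\sigma])\le p$ and $Z_\theta(\pi)\ge1$. By Markov's inequality, $t$ independent phrases drawn from $\theta$ cover $W$ with probability at most $Z_\theta(\pi)^t\,2^{-\pi(W)}$. Prices with small $Z_\theta$ thus certify that $W$ is expensive to generate. The next lemma finds prices together with a message that is about as short as they allow.

**Lemma 3.** *Let $\ell\le n\le N$ and $\|W\|\le n$. Suppose that a sender and a receiver share a rational distribution $\theta$, the sets $[\sigma]$, and a random table of polynomial size. In polynomial time the sender finds a price function $\pi$ with $Z_\theta(\pi)\le z$. Except with probability $1/k$, either*

1. *$\pi(W)\ge\beta n$, or*
2. *the sender also finds a self-delimiting message of $\pi(W)+O(n/k)$ bits, from which the receiver recovers a set $S\subseteq W$ with $\|W\setminus S\|\le n/k$.*

*Proof.* Start with $\pi=0$ and run at most $J=2\beta kb$ phases. Each phase starts with $S=\emptyset$ and proceeds in rounds. Write $R=W\setminus S$ and $Z=Z_\theta(\pi)$. If $\|R\|\le n/k$, stop with outcome 2. Otherwise call $\sigma$ *useful* if $\|[\sigma]\cap R\|\ge h$, and distinguish two cases.

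*The useful phrases contribute less than $Z/N$ to $Z$.* Raise the price of each $x\in R$ by $\lfloor\|x\|/b\rfloor$, discard the current message, and end the phase. The price of a useful phrase rises by at most $\ell/b\le L$, and that of any other phrase by at most $h/b$. So $Z$ grows by a factor of at most $2^{h/b}+1$. At all times, therefore,

$$\log Z\le J(h/b+1)=2\beta\ell/k+J\le\log z,$$

and $\pi(x)\le J\|x\|/b=2\beta k\|x\|$. Each raise adds at least $n/(2kb)$ to $\pi(W)$, so $J$ raises give outcome 1.

*The useful phrases contribute at least $Z/N$.* Since $p<N$, there is an integer $y\le p$ such that the useful phrases with $\pi([\sigma]\cap R)=y$ contribute at least $Z/N^2$. Call these phrases *targets*. The receiver knows $S$ and the prices on $S$, and so knows the distribution

$$\mu(\sigma)\;\propto\;\theta(\sigma)\,2^{\pi([\sigma]\cap S)}.$$

Its normalizing constant is at most $Z$. The targets therefore have $\mu$-probability at least $2^{-y}N^{-2}$.

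For each phase and round, the table holds $2^pN^3$ fresh uniform binary fractions with $\lceil\log|\Pi|\rceil+p+2L+1$ digits. Both parties turn them into phrases by inverting the distribution function of $\mu$. Allowing for rounding, each gives a target with probability at least $2^{-y-1}N^{-2}$. So the first $2^yN^3$ entries contain a target $\sigma$, except with probability $\exp(-N/2)$. If they do not, stop and declare failure.

The sender appends to the message:

- the number $y$ and the index of $\sigma$, in $y+O(L)$ bits;
- which names of $[\sigma]$ lie in $R$, in at most $\ell/b\le L$ bits;
- how often the price of each of those names was raised, in $O(\log k)$ bits per name.

Both parties then add $[\sigma]\cap R$ to $S$.

A phase has at most $n/h$ such rounds, so the failure probability is at most $JN\exp(-N/2)\le1/k$. The final message consists of the number of the last phase, its number of rounds, and those rounds. The values $y$ sum to $\pi(S)\le\pi(W)$. All other costs total $O(Ln/h+(n/b)\log k)=O(n/k)$. □

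The prices also tell the learner how to improve $\theta$. Give each phrase weight 1, and let $\theta$ be proportional to the weights. After an example with final prices $\pi$, multiply the weight of each $\sigma$ by $1+2^{\pi([\sigma])-p}$. The sets $[\sigma]$ may change from one example to the next.

**Lemma 4.** *Apply Lemma 3 and this update to $m$ examples with parameters $n_i$, obtaining prices $\pi_i$. For every distribution $\theta^*$ on $\Pi$,*

$$\sum_i\frac{n_i}{\ell}\log Z_{\theta^*}(\pi_i)\le O\Big(\sum_i n_i/k\Big)+N^{O(k^4)}.$$

*Proof.* Each update multiplies the total weight by at most $1+2^{-p}z$. Compare the weight of one phrase with the total, using $x\le\log(1+x)\le2x$ on $[0,1]$. This gives

$$\sum_i2^{\pi_i([\sigma])}\le2^p\log|\Pi|+2mz.$$

By averaging, the same bound holds for $\sum_iZ_{\theta^*}(\pi_i)$. Now use $\log Z\le\log(Nz)+Z/(Nz)$ and $n_i\le N$. The sum in the lemma is at most

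$$\sum_i\frac{n_i}{\ell}\Big(L+\frac{3\beta\ell}{k}\Big)+\frac{2^p\log|\Pi|+2m}{\ell}.$$

Since $p=O(k^4L)$ and $m\le\sum_in_i$, this is the claimed bound. □

## 4. Learnable classes

Already in width 2, paths of bounded length and paths of arbitrary length give a limit point, as Costa Florêncio (2009) observes for HR grammars. So identification in the limit (Gold, 1967) is impossible. Definition 1 also has limits, which follow from two standard assumptions.

**(A)** Let $H$ be a uniform $n\times2n$ matrix over $\mathbb F_2$, and let the bits of $x$ be independently 1 with probability $1/40$. Then $(H,Hx)$ is pseudorandom (cf. Fischer & Stern, 1996).

**(B)** There are $\eta<1/2$ and $\gamma>0$ such that the following holds for every large constant $j$. For a uniform secret $s\in\mathbb F_2^d$, a list of $d^{\gamma j}$ samples $(i_1,\dots,i_j,\ s_{i_1}+\dots+s_{i_j}+\text{noise})$ is pseudorandom. Here the indices are uniform and the noise rate is $\eta$ (cf. Alekhnovich, 2003).

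The next proof adapts the lower-bound idea of Sharan et al. (2018).

**Proposition 1.** *Let $|T|\ge3$. Under (A), grammars of unbounded width are not learnable to accuracy $1/8$. Under (B), learning grammars of width 2 to accuracy $\varepsilon$ requires exponent $\Omega(1/\varepsilon)$.*

*Proof.* Suppose a grammar generates $n$-bit strings with entropy at most $(1-\delta)n$, encoded injectively as graphs with $n+O(1)$ nodes. Let $\varepsilon\le\delta/4$ and $m=\lceil N^c\rceil$. For large $n$, the expected loss on $m$ samples is at most $(1-\delta/2)mn$. By Markov's inequality, the loss is at most $(1-\delta/4)mn$ with probability at least $\delta/4$. On uniform strings this has probability at most $2^{-\delta mn/4}$, since $\prod_iQ_i$ has total mass at most one. So the learner yields a distinguisher.

For (A), start with a path with a marked end, whose $i$th node has port $(i,0)$. For each column of $H$, with probability $1/40$, exchange ports $(i,0)$ and $(i,1)$ for all $i$ in its support. Finally join a new, specially labelled node to all ports $(i,1)$. This encodes $Hx$, and we may take $\delta=1/2$. A hybrid argument reduces the $m$ samples to one.

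For (B), let $d=2^\lambda$ and take $\lambda$ independent secrets. Generate a path with a marked end that spells $j$ indices, followed by the $\lambda$ noisy sums. Nonterminals store the current index and the partial sums, so size $N=d^3$ suffices for large $d$. Here $\delta=(1-h_2(\eta))/(j+1)$, where $h_2$ is binary entropy. Take $j=\Theta(1/\varepsilon)$ with $\varepsilon\le\delta/4$. A hybrid argument over the secrets contradicts (B) if $3c<\gamma j$. □

We now show that bounding the width is sufficient.

### 4.1. Atoms

Let $G$ have rank-width at most $w$, node set $V$, and $n$ nodes, where $\ell\le n\le N$. We divide $V$ into small parts that are almost respected by *every* derivation of $G$.

Cut the term given by Theorem 1 using Lemma 2 with $a=h$. This partitions $V$ into $O(n/h)$ *blocks*, each with at most $h$ nodes and $O(1)$ classes. For a block $B$, choose one representative of each class of $B$ and of each class of $V\setminus B$. The *shade* $\chi_B(v)$ of any $v\in V$ is its vector of adjacencies to these representatives. We regard all shades as elements of one set of constant size. There is a function $f_B$ with

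$$e(u,v)=f_B(\chi_B(u),\chi_B(v))\qquad(u\in B,\ v\notin B).\tag{1}$$

We drop the subscript when $B$ is clear.

A *flip* is a symmetric $\{0,1\}$-valued function $\varphi$ on pairs of shades. Let $B^\varphi$ be the graph on $B$ in which $u,v$ are adjacent when $e(u,v)\ne\varphi(\chi u,\chi v)$. Two nodes of $B$ belong to the same *atom* if they lie in the same component of $B^\varphi$ for every flip $\varphi$. A component that is not itself an atom is *composite*. A set *splits* another if it contains some but not all of it.

**Lemma 5.** *Each block has $O(1)$ composite components. A set $X\subseteq V$ with $O(1)$ classes splits $O(1)$ atoms.*

*Proof.* The *kind* of a node consists of its class in $X$ or $V\setminus X$ and its shade in its own block. There are $O(1)$ kinds.

Suppose distinct components $K,K'$ of $B^\varphi$ have the same set of kinds. For $u\in K\cap X$ and $v\in K\setminus X$, choose $v'\in K'$ of the same kind as $v$. Then

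$$e(u,v)=e(u,v')=\varphi(\chi u,\chi v).$$

No edge of $B^\varphi$ joins $K\cap X$ to $K\setminus X$, so $X$ does not split $K$. Hence $X$ splits $O(1)$ components of $B^\varphi$.

Every union of components of $B^{\varphi'}$ has $O(1)$ classes, because the shade of a node determines its neighbours outside the union. If a component of $B^\varphi$ meets two components of $B^{\varphi'}$, a uniformly random such union splits it with probability at least $1/2$. So there are $O(1)$ composite components. Every atom is a component or an intersection of composite components. Thus $X$ splits $O(1)$ atoms in each block.

Finally, suppose distinct blocks $B,B'$ have the same set of kinds. Adjacency between them is a function $g$ of the shade in $B$ and the shade in $B'$. For $u\in B\cap X$ and $v\in B\setminus X$, choose $u',v'\in B'$ of the same respective kinds. Then

$$e(u,v)=e(u,v')=g(\chi u,\chi v),\qquad e(u,v)=e(u',v)=g(\chi v,\chi u).$$

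For the flip $\varphi(c,c')=g(c,c')g(c',c)$, the set $B\cap X$ is therefore a union of components of $B^\varphi$, and splits no atom. Only the $O(1)$ blocks with a unique set of kinds remain. □

**Lemma 6.** *In polynomial time one can colour $V$, using $O(1)$ separate colours for each block, and find a symmetric table $\tau$ on colours that gives the adjacency of any two nodes in different atoms. Every atom has $O(1)$ classes, and each of these has a single colour. The table and the block of each colour can be described in $O(n/k)$ bits.*

*Proof.* First colour a node by its block, its shade, and, for each flip, the composite component containing it, if any. By Lemma 5 this uses $O(1)$ colours per block. Between blocks, the colours determine adjacency.

Let $u,v$ lie in different atoms of one block. For some flip $\varphi$ they do not share a composite component, and the first such $\varphi$ can be read off their colours. They then lie in different components of $B^\varphi$, so $e(u,v)=\varphi(\chi u,\chi v)$. Colours thus determine all adjacencies between atoms, and each atom has $O(1)$ classes.

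Recolour each class of each atom with the colour of one of its members. This preserves the property. Discard unused colours, and set unconstrained entries of $\tau$ to 0.

To describe $\tau$, choose one node of each colour. Give the plain description of the graph they induce, the block of each, and $O(1)$ further bits per block for the entries within that block. This takes $O(Ln/h)=O(n/k)$ bits. □

The blocks were chosen without reference to any grammar. Even so, an atom can be pointed out cheaply from inside a fragment of any derivation.

**Lemma 7.** *Let $F\subseteq V$, and let $\xi$ be a function on $F$ with $O(1)$ values such that nodes with equal values have the same neighbours outside $F$. Given only $G[F]$ and $\xi$, any atom $\alpha\subseteq F$ can be specified by $O(\log(2|F|))$ bits.*

*Proof.* Let $B$ be the block of $\alpha$, and put $X=B\cap F$. Specify $f$. Specify $\chi$ on $F$ by giving, for each representative, either its position in $F$ or the values of $\xi$ adjacent to it. The pair $(\chi,\xi)$ divides $F$ into $O(1)$ *cells*. Call a cell *known* once its intersection with $X$ has been specified. Begin by specifying the cells that lie inside $X$ and those disjoint from it.

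*Step 1: making $f$ symmetric.* Suppose unknown cells $D,D'$ have shades $c,c'$ with $f(c,c')=1$ and $f(c',c)=0$. By (1), the neighbourhood in $D'$ of a node $u\in D$ contains $D'\setminus X$ if $u\in X$, and is contained in $D'\setminus X$ otherwise. If equality holds for some $u$, that node specifies $D'\cap X$. If not, the number $|D'\setminus X|$ specifies $D\cap X$, by comparison with the numbers of neighbours in $D'$. Either way one more cell becomes known.

After $O(1)$ repetitions, $f$ is symmetric on the shades occurring in the union $U$ of the unknown cells. So there is a flip $\varphi$ with $\varphi(c,c')=f(c,c')$ whenever $c'$ occurs in $U$.

*Step 2: locating $\alpha$.* Join $u,v\in U$ when $e(u,v)\ne\varphi(\chi u,\chi v)$. By (1), each component of this graph lies inside $X$ or is disjoint from it. Call a component *forced* if it contains a node $v$ with $e(u,v)\ne f(\chi u,\chi v)$ for some $u\in X\setminus U$. By (1) again, forced components lie inside $X$. Their union with $X\setminus U$, which we call $X_0$, has now been specified.

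Let $K\subseteq X$ be an unforced component. We claim that

$$e(u,v)=\varphi(\chi u,\chi v)\qquad(v\in K,\ u\in B\setminus K).\tag{2}$$

For $u\in U$ this holds because $K$ is a component. For $u\in X\setminus U$ it holds because $K$ is unforced. Let $u\in B\setminus F$. The cell of $v$ is unknown, so it contains a node $v'\notin B$. Then $e(u,v)=e(u,v')=f(\chi u,\chi v)$, which proves (2).

So $K$ is a component of $B^\varphi$. It follows that $\alpha\subseteq Y$, where $Y$ is either $X_0$ or a single such $K$. In the second case one node specifies $Y$. In both cases, (2) and the hypothesis on $\xi$ show that nodes of $Y$ in the same cell have the same neighbours in $B\setminus Y$.

*Step 3: recovering $\alpha$.* Specify a node $v_0\in\alpha$. For a flip $\psi$, let $K_\psi$ be the component of $v_0$ in $B^\psi$. Mark a cell $D$ if a node of $D\cap Y$ has a $B^\psi$-neighbour in $K_\psi\setminus Y$. All of $D\cap Y$ then has that neighbour, and lies in $K_\psi$. Hence $K_\psi\cap Y$ is the set reachable within $B^\psi[Y]$ from $v_0$ and the marked cells. The marks take $O(1)$ bits, and $\alpha=\bigcap_\psi(K_\psi\cap Y)$. □

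### 4.2. From derivations to prices

The *header* of $G$ consists of $n$ and the description in Lemma 6. The *vector* of a node is the row of $\tau$ for its colour, viewed over $\mathbb F_2$. The *name* of an atom is the isomorphism type of its induced graph, with each node also labelled by its vector. The size of the name is the number of nodes.

Since $\tau$ is symmetric, vectors determine adjacency between atoms. So the header and the multiset of names determine $G$. Call an atom *large* if it has at least $b$ nodes, and let $W$ be the set of names of large atoms.

A *phrase* consists of:

- a list of $\rho\le k^4$ colour numbers from $\{1,\dots,N\}$;
- plain descriptions of graphs with at least $b$ nodes each and at most $\ell$ nodes in total;
- a partition of each graph into $O(1)$ parts, with an element of $\mathbb F_2^\rho$ for each part.

Given a header, these elements specify linear combinations of the listed rows of $\tau$. The phrase $\sigma$ then denotes a set $[\sigma]$ of vector-labelled graphs, which we treat as names. If a colour number is out of range, $[\sigma]$ is empty. The set $\Pi$ of phrases is independent of $G$ and has $N^{O(k^4)}$ elements. Names can be compared in polynomial time by Theorem 1.

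**Proposition 2.** *For every grammar $P$ of width $w$ and size at most $N$ there is a distribution $\theta^*$ on $\Pi$ with the following property. For every $G$ as above and every price function $\pi$ for its set $W$,*

$$\pi(W)\le\log\frac1{P(G)}+\frac{9n}{\ell}\log Z_{\theta^*}(\pi)+O(n/k).$$

*Proof.* Apply Lemma 1. Take a derivation of $G$ and fix an isomorphism of its yield with $G$. Cut it by Lemma 2 into $t\le9n/\ell$ fragments with at most $\ell$ positions each. To each fragment $\Phi$ we attach an *advice* string. The fragment and its advice will determine a phrase, by a rule independent of $G$.

*Specifying atoms.* For each $a=b,2b,4b,\dots$ up to $h$, cut $\Phi$ by Lemma 2 into subfragments with at most $a^2$ positions. These have at most four holes in the whole derivation. An atom with size in $[a,2a)$ is *caught* if it lies in one subfragment of scale $a$. Each subfragment splits $O(1)$ atoms by Lemma 5. The large atoms that are not caught therefore have total size

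$$\sum_aO\big(a\,(t+n/a^2)\big)=O(th+n/b)=O(n/k^2).$$

The advice lists the caught atoms of each subfragment. By Lemma 7 each costs $O(\log a)$ bits. With separators, the total over all fragments is $O(t\log h+(n/b)\log b)=O(n/k)$.

*Specifying vectors.* Let $F$ be the node set of $\Phi$, and let $F^\circ$ be the union of the atoms inside $F$. Let $\rho_F$ be the dimension spanned by the vectors of the nodes of $F^\circ$. We claim that $\sum_F\rho_F=O(n/h)$.

Let $M$ be the $V\times V$ matrix obtained by applying $\tau$ to the colours. Its rank is $O(n/h)$, and $\rho_F=\operatorname{rank}M[F^\circ,V]$. The submatrix $M[F^\circ,V\setminus F^\circ]$ records true adjacencies. Its rank is $O(1)$, because $F$ has $O(1)$ classes and $F\setminus F^\circ$ lies in $O(1)$ atoms with $O(1)$ classes each.

Keep only the rows in the sets $F^\circ$, and replace these $t$ submatrices by zero. This raises the rank by $O(t)$ at most, and leaves just the diagonal blocks $M[F^\circ,F^\circ]$. Their ranks therefore sum to $O(n/h+t)$. Since $\rho_F\le\operatorname{rank}M[F^\circ,F^\circ]+O(1)$, the claim follows.

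A fragment with $\rho_F>k^4$ is given the empty phrase. By the claim, such fragments contain $O(n\ell/(hk^4))=O(n/k^2)$ nodes in total.

For every other fragment, the advice lists $\rho_F$ colours whose rows form a basis of the span. Partition each caught atom $\alpha$ by profile and by neighbourhood in $F\setminus\alpha$. The fragment determines this partition. It has $O(1)$ parts and refines the classes of $\alpha$, so each part has a single vector. The advice gives its coordinates in the basis. Over all fragments this costs $O(Ln/h+k^4n/b)=O(n/k)$ bits.

We have obtained advice strings $s_1,\dots,s_t$, which we may take from a fixed prefix-free set, and phrases $\sigma_1,\dots,\sigma_t$. The names of $W$ not covered by these phrases have total size $O(n/k^2)$, and prices are $O(k)$ per node. Thus

$$\sum_j|s_j|=O(n/k),\qquad \pi(W)\le\sum_j\pi([\sigma_j])+O(n/k).\tag{3}$$

*Summing over derivations.* Let $q(\Phi)$ be the product of the probabilities of the rules in $\Phi$. Consider all fragments with at most $\ell$ positions and at most two holes. Fix the top nonterminal and the places of the holes in preorder. The corresponding fragments are distinct outcomes of the random process that expands nonterminals in preorder and skips those places. Hence

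$$\sum_\Phi q(\Phi)\le\Gamma:=N(\ell+3)^2.$$

Give each pair $(\Phi,s)$ the weight $q(\Phi)2^{-|s|}/\Gamma$. By Kraft's inequality the weights sum to at most one. Let $\theta^*(\sigma)$ be the total weight of the pairs that determine $\sigma$, and put any remaining mass on the empty phrase. This distribution does not depend on $G$.

A derivation has probability $\prod_jq(\Phi_j)$ and is determined by its fragments in preorder. Since $t\log\Gamma=O(n/k)$, (3) gives

$$P(G)\le2^{-\pi(W)+O(n/k)}\sum_{\text{derivations}}\ \prod_j\frac{q(\Phi_j)2^{-|s_j|}}{\Gamma}\,2^{\pi([\sigma_j])}\le2^{-\pi(W)+O(n/k)}\sum_{t\le9n/\ell}Z_{\theta^*}(\pi)^t.$$

As $Z_{\theta^*}(\pi)\ge1$, taking logarithms proves the proposition. □

### 4.3. The learner

**Theorem 2.** *For every $w$ and $0<\varepsilon<1$, the class of all probabilistic grammars of width $w$ is learnable to accuracy $\varepsilon$ with exponent $O(\varepsilon^{-4})$.*

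*Proof.* We may assume that $P(G_i)>0$ for all $i$. Graphs of rank-width above $w$ get probability zero. Every other graph is first put in canonical form, so the construction respects isomorphism.

*Graphs with $n\ge\ell$ nodes.* The learner maintains $\theta$ as in Lemma 4 and draws a fresh random table for each hypothesis. These define a code. To encode $G$, compute its header and its set $W$, and apply Lemma 3. In outcome 1, or on failure, write a flag and the plain description of $G$. In outcome 2, write the other flag and then:

1. the header;
2. the message of Lemma 3;
3. one atom for each name in $W\setminus S$, listed block by block with its plain description and colours;
4. the multiplicity of each name of $W$, in unary;
5. for each block, the number of atoms of each coloured isomorphism type with fewer than $b$ nodes.

Items 1, 3 and 4 take $O(n/k)$, $O(n/k+n/h)$ and $O(n/b)$ bits respectively. In item 5 the number of types is independent of $N$, and each count is at most $h$. It therefore takes at most $n/k$ bits when $N$ is large.

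The code is prefix-free and determines $G$. Unless failure occurs, the codeword has at most $\pi(W)+O(n/k)$ bits. Failure adds $O(n/k)$ to the expected length.

When $G_i$ arrives, the learner encodes it and updates $\theta$ with the resulting prices. Proposition 2 holds for every price function, with one distribution $\theta^*$ for the whole sequence. Together with Lemma 4, it bounds the expected total code length of these graphs by

$$\sum\log\frac1{P(G_i)}+O\Big(\sum|G_i|/k\Big)+N^{O(k^4)}.$$

*Smaller graphs.* Form an alphabet consisting of the graphs of width $w$ with fewer than $\ell$ nodes, together with an escape symbol that stands for all larger graphs. It has $s=N^{O(k^3)}$ symbols and can be listed by enumerating terms. Predict these symbols by Laplace's add-one rule. Let $Q_i(G)$ be the predicted probability of $G$ if $G$ is small. Otherwise let it be the predicted probability of escape times $2^{-\lambda}$, where $\lambda$ is the length of the codeword of $G$.

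Laplace's rule loses at most $s\log(m+1)$ bits against any fixed distribution (Cesa-Bianchi & Lugosi, 2006). This is at most $m/k+N^{O(k^3)}$. Compare with the distribution that gives each small graph probability $(1-1/k)P(G)$, and gives the rest to escape. Its additional cost is at most $2/k$ for each small graph and $\log k\le|G_i|/k$ for each larger one.

Adding the bounds and choosing $k=\Theta(1/\varepsilon)$ gives the inequality of Definition 1. The weights have $O(ip)$ bits at step $i$. Each hypothesis can thus be constructed and evaluated in time polynomial in $N$ and $i$. □

Suppose the $G_i$ are independent draws from one distribution. Since $Q_i$ is independent of $G_i$, its expected loss on $G_i$ equals its expected loss on a fresh graph. Run the learner with accuracy $\varepsilon/2$, and output $Q_i$ for a uniformly random $i\le m$. Dividing the inequality of Definition 1 by a sufficiently large polynomial $m$, and using the translations of Section 2, we obtain:

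**Corollary 1.** *Fix $T$, $w$ and $\varepsilon$. Let $\mathcal D$ be any distribution on graphs with at most $N$ nodes. From polynomially many examples, in polynomial time, one can compute a hypothesis $Q$ such that, for every grammar $P$ of width $w$ and size at most $N$,*

$$\mathbb E\log\frac1{Q(G)}\le\mathbb E\log\frac1{P(G)}+\varepsilon\,\mathbb E|G|.$$

*The expectations are over the learner's run and a fresh $G\sim\mathcal D$. In particular, this holds for all probabilistic Boundary NLC grammars and all probabilistic HR grammars with at most $w$ nodes per right-hand side. For hypergraphs, $|G|$ and $N$ count nodes and hyperedges.*
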